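\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}

\title{A necessary and sufficient condition for transforming a sign pattern matrix pencil into a tridiagonal matrix without subtraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which matrix pencils with prescribed zero entries and prescribed signs can be transformed, by additions, multiplications and divisions only, into a tridiagonal matrix with the same nonzero finite eigenvalues. The absolute values of the nonzero entries are assumed to be independent parameters. The two matrices may also be products of factors of this kind. We prove that subtraction-free formulas for the positive bidiagonal factors of the tridiagonal matrix exist if and only if, for all positive values of the parameters, the pencil is regular and its nonzero finite eigenvalues are positive, simple and constant in number. Neither a band structure nor total positivity is assumed. The proof constructs a linear functional whose Hankel determinants are subtraction-free. It gives no bound on the number of operations.
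\end{abstract}

\section{Introduction}

A generalized eigenvalue problem (GEVP) $A\psi=xB\psi$ can be solved to high relative accuracy once it has been converted accurately into the eigenvalue problem of a tridiagonal matrix
\begin{equation}\label{eq:T}
 T=\begin{pmatrix}1\\ e_0&1\\ &\ddots&\ddots\\ &&e_{N-2}&1\end{pmatrix}
 \begin{pmatrix}q_0&1\\ &q_1&\ddots\\ &&\ddots&1\\ &&&q_{N-1}\end{pmatrix},
 \qquad q_n,e_n>0,
\end{equation}
because the differential qd algorithm then applies~\cite{FP}. A conversion that uses no subtraction is accurate for all positive inputs. Kobayashi, Maeda and Tsujimoto~\cite{KMT} derived such conversions from discrete Toda-type systems for bidiagonal--bidiagonal pencils and for certain tridiagonal--bidiagonal and Hessenberg--bidiagonal pencils. They proposed tridiagonal--tridiagonal pencils as the next case. Koev~\cite{Koev1,Koev2} treated totally nonnegative matrices given by bidiagonal factors, and Huang~\cite{Huang} treated the generalized singular values of sign regular pairs. Each of these results starts from a special structure and supplies an algorithm for it. Here we ask for which structures a conversion exists at all.

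By a \emph{sign pattern pencil} we mean a pair $(A(w),B(w))$ of square matrices of the same size in which every entry is either $0$ or $\pm w_\alpha$ with a prescribed sign, and every parameter $w_\alpha$, $\alpha\in E$, occurs exactly once. An example is
\begin{equation}\label{eq:ex}
 A=\begin{pmatrix}w_1&w_7\\ &w_2&w_8\\ &&w_3\end{pmatrix},\qquad
 B=\begin{pmatrix}w_4\\ -w_9&w_5\\ &-w_{10}&w_6\end{pmatrix},
\end{equation}
but the positions of the nonzero entries are arbitrary, and both matrices may be singular. Let $x^{n_0}$ and $x^{n_0+N}$ be the lowest and the highest power of $x$ in $\det(A(w)-xB(w))$, regarded as a polynomial in $w$ and $x$. We assume that this polynomial is nonzero and that $N\ge1$. A rational function of $w$ is \emph{subtraction-free} if it is a quotient of two nonzero polynomials with nonnegative integer coefficients.

\begin{theorem}\label{thm:main}
For a sign pattern pencil, the following conditions are equivalent.
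\begin{itemize}
\item[(i)] For every $w>0$, $\det(A(w)-xB(w))$ is a nonzero polynomial in $x$ with $N$ distinct positive zeros.
\item[(ii)] There are subtraction-free functions $q_0,\dots,q_{N-1}$ and $e_0,\dots,e_{N-2}$ of $w$ such that, for every $w>0$, $\det(A(w)-xB(w))$ is a nonzero constant multiple of $x^{n_0}\det(T(w)-xI)$, where $T$ is given by \eqref{eq:T}.
\end{itemize}
The same holds if $A=A_k\cdots A_1$ and $B=B_l\cdots B_1$ are products of possibly rectangular sign pattern matrices, all of whose nonzero entries carry independent parameters.
\end{theorem}

Since $T$ is similar to a positive definite Jacobi matrix, (ii) implies (i). The theorem says that this evident obstruction is the only one. In particular, under (i) the factors in \eqref{eq:T} can be computed in floating point arithmetic, barring overflow and underflow, with relative errors bounded in terms of the pattern and the unit roundoff alone.

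The statement for products follows from the first statement. Put $u_0=u_0'=\psi$ and write the GEVP as
\[
 D_ju_j=A_ju_{j-1}\quad(1\le j<k),\qquad D_j'u_j'=B_ju'_{j-1}\quad(1\le j<l),\qquad A_ku_{k-1}=xB_lu'_{l-1},
\]
where $D_j$ and $D_j'$ are diagonal matrices of new parameters. This is a sign pattern pencil. It inherits (i), because the inverses of $D_j$ and $D_j'$ can be absorbed into the factors. In the resulting formulas we set the new parameters equal to $1$. The pencils of~\cite{KMT} are specializations of products of this kind, for which (i) is the Gantmacher--Krein theorem on oscillatory matrices~\cite{GK}.

A positive function need not be subtraction-free. For instance, $w_1^2-w_1w_2+w_2^2=(w_1^3+w_2^3)/(w_1+w_2)$ is subtraction-free, while $(w_1-w_2)^2+w_3^2$ is not. Subtraction-free formulas are usually found from total positivity or cluster transformations~\cite{FGK}, and related positivity properties of characteristic polynomials have been studied for graphs drawn on a torus or a cylinder~\cite{KOS,GP,Pyl}. Condition (i) supplies no such structure, not even an ordering of the unknowns. We recover the order that is needed from the limits in which the parameters have very different sizes. The argument runs as follows.

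In Section~\ref{sec:blocks}, we study these limits, in which the pencil splits into blocks. We show that
\begin{itemize}
\item each block again has only simple nonzero eigenvalues;
\item the orders of magnitude of the couplings between the blocks are the distances between points on a line.
\end{itemize}
The second fact is an asymptotic analogue of Fiedler's characterization of tridiagonal matrices~\cite{Fiedler}.

In Section~\ref{sec:orient}, we use signs of eigenvectors and an argument on perfect matchings to give all these lines compatible directions.

In Section~\ref{sec:transf}, we construct a linear functional which, in every limit, behaves like the spectral measure at the first block. As in~\cite{KMT}, $q_n$ and $e_n$ are ratios of Hankel determinants. We show that these determinants satisfy Handelman's criterion~\cite{Handelman} for being subtraction-free. We then give a test for (i), classify the factored tridiagonal--tridiagonal pencils, and show by a Hermitian example that the theorem fails for general parametrized matrices.

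\section{Degenerations of a sign pattern GEVP}\label{sec:blocks}

We assume (i) from here to the end of Section~\ref{sec:hankel}.

\subsection{Faces, blocks and eigenvalues}

Put $K(y)=A(y)-B(y)$ and $F(y)=\det K(y)$. Let $h_\alpha=0$ for the parameters of $A$ and $h_\alpha=1$ for those of $B$. With the notation $wx^h=(w_\alpha x^{h_\alpha})_{\alpha\in E}$ we have
\[
 \det(A(w)-xB(w))=F(wx^h).
\]
We number its positive zeros as $\lambda_{n_0+1}(w)<\dots<\lambda_{n_0+N}(w)$, and write
\[
 \delta_\alpha=y_\alpha\frac{\partial}{\partial y_\alpha},\qquad \theta=\sum_\alpha h_\alpha\delta_\alpha .
\]

Regard $E$ as the edge set of a bipartite multigraph $G$ joining rows to columns. The monomials of $F$ are $y^M=\prod_{\alpha\in M}y_\alpha$, where $M$ runs over the perfect matchings of $G$. We call these simply \emph{matchings}, and call $h(M)=\sum_{\alpha\in M}h_\alpha$ the \emph{height} of $M$. By (i), the coefficients of $x^{n_0},\dots,x^{n_0+N}$ in $F(wx^h)$ never vanish and alternate in sign. Any one monomial can be made dominant, so
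\begin{equation}\label{eq:F}
 F(y)=\pm\sum_M(-1)^{h(M)}y^M .
\end{equation}

Delete the edges that lie in no matching. Then $F$ is a product over the components of $G$. Only one component has matchings of different heights, since otherwise rescaling the entries of $B$ in one component would produce a double eigenvalue. Each other component contributes a power of $x$ times a nonvanishing factor, and we discard it, adjusting $n_0$. Thus $G$ is connected and each edge lies in a matching. In this situation $F$ is irreducible over $\mathbb C$ and no cofactor of $K$ vanishes identically~\cite{BR,LP}.

For $\eta\in\mathbb R^E$ and a nonzero Laurent polynomial $g$, define its order $\val_\eta g$ and its nonzero initial form $\ini_\eta g$ by
\[
 g(y\varepsilon^\eta)=\varepsilon^{\val_\eta g}\bigl(\ini_\eta g(y)+o(1)\bigr),\qquad \varepsilon\to+0 .
\]
The polynomials $f=\ini_\eta F$ correspond to the faces of the matching polytope $\Pi$ of $G$, and we call them \emph{faces} too. They also correspond to the subgraphs that are unions of matchings, and the dimension of a face is the cycle rank of its subgraph~\cite{LP}. The irreducible factors of $f$ belong to the components of the subgraph, so they have disjoint sets of variables.

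Such a factor is a \emph{block} if its monomials do not all have the same height. Its \emph{degree} is the difference between the largest and the smallest height. By \eqref{eq:F}, the other factors have no positive zeros, and $f(px^h)$ is a nonzero polynomial in $x$ for every $p>0$. By Hurwitz's theorem, its zeros lie in $[0,\infty)$. Let the \emph{index} $\ind_f(p)$ be the number of these zeros in $[0,1)$, with multiplicities. It is the sum of the indices of the factors.

The moment map $y\mapsto\sum y^MM/\sum y^M$ sends the positive orthant onto the relative interior of $\Pi$. The same formula, restricted to the matchings of $f$ and evaluated at $p>0$, gives a point of $\Pi$ which we denote by $(f,p)$. The image of $y$ tends to $(f,p)$ exactly when the vector $(y^M)$ tends projectively to the vector with entries $p^M$ for $M$ in $f$ and $0$ elsewhere~\cite[Section 12.2]{CLS}. We then say that $y$ is \emph{near} $(f,p)$. This applies in particular to $y=p'\varepsilon^\eta$ with $p'$ close to $p$ and $\varepsilon$ small. In logarithmic coordinates the moment map is a linear projection followed by a homeomorphism, so the set of $y$ near $(f,p)$ can be taken connected. If $f(p)\ne0$, then $\ind_F(y)=\ind_f(p)$ on this set.

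We shall use four elementary facts.
\begin{itemize}
\item[(F1)] \emph{Exchanging a matching along one alternating cycle changes its height by at most one.} Indeed, the two matchings form an edge of $\Pi$, and the corresponding binomial in $x$ has all its zeros in $[0,\infty)$.
\item[(F2)] \emph{A path of positive points from $y$ to $y'$, where $F(y)F(y')\ne0$, contains at least $|\ind_F(y)-\ind_F(y')|$ distinct zeros of $F$.} This holds because the $\lambda_j$ are continuous and distinct.
\item[(F3)] \emph{If $p>0$, $f(p)=0$ and $df(p)\ne0$, then $\theta f(p)\ne0$.} Otherwise, changing a suitable variable by $t$ turns $f(px^h)$ into $\phi(x)+t\chi(x)$, where $\phi$ has a multiple zero at $1$ and $\chi(1)\ne0$. For small $t$ of a suitable sign this has nonreal zeros.
\item[(F4)] \emph{A nonzero real multiaffine polynomial takes both signs near each of its real zeros.} Here multiaffine means of degree at most one in each variable. Such a polynomial is harmonic.
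\end{itemize}

Write $K(y)=\sum_\alpha y_\alpha u_\alpha v_\alpha^{\mathrm T}$ with signed unit vectors $u_\alpha$ and $v_\alpha$, and put
\[
 C_{\alpha\beta}=y_\alpha v_\alpha^{\mathrm T}\adj(K)u_\beta .
\]
Then $C_{\alpha\alpha}=\delta_\alpha F$, and $C_{\alpha\beta}/y_\alpha$ is a nonzero multiaffine polynomial free of $y_\alpha$ and $y_\beta$. On $F=0$ the matrix $(C_{\alpha\beta})$ has rank at most one. Differentiating $K^{-1}$ gives
\begin{equation}\label{eq:jacobi}
 C_{\alpha\gamma}C_{\gamma\beta}=C_{\alpha\beta}\,\delta_\gamma F-F\,\delta_\gamma C_{\alpha\beta},\qquad\gamma\ne\alpha,
\end{equation}
and in particular
\begin{equation}\label{eq:rayleigh}
 C_{\alpha\beta}C_{\beta\alpha}=\delta_\alpha F\,\delta_\beta F-F\,\delta_\alpha\delta_\beta F,\qquad\alpha\ne\beta .
\end{equation}

\begin{lemma}\label{lem:two}
Let $f=\ini_\eta F$, $p>0$ and $\alpha\ne\beta$. Suppose that $f(p)=0$, $df(p)=0$ and $c=\delta_\alpha\delta_\beta f(p)\ne0$. Put $a_\alpha=\delta_\beta\theta f(p)/c$ and $a_\beta=\delta_\alpha\theta f(p)/c$. Then
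\[
 a_\alpha a_\beta\,C_{\alpha\beta}C_{\beta\alpha}>0\ \text{ near }(f,p),\qquad
 a_\alpha a_\beta\,\ini_\eta C_{\alpha\beta}(p)\,\ini_\eta C_{\beta\alpha}(p)>0 .
\]
\end{lemma}

\begin{proof}
Multiply $p_\alpha$ by $1+s$ and $p_\beta$ by $1+t$. Then $f=cst$ and $\theta f=c(a_\alpha t+a_\beta s)+c'st$. Applying (F3) on the two axes away from the origin gives $a_\alpha a_\beta\ne0$. For fixed $t\ne0$ and small $s$, the zero near $x=1$ is $1-s/a_\alpha+O(s^2)$. Hence the index increases by one when $a_\alpha s$ passes from negative to positive values, and likewise for $a_\beta t$. The indices at the two corners $(s,t)=\pm\frac12(\sgn a_\alpha,\sgn a_\beta)$ therefore differ by two.

Make the same substitution in $F$ at a point $y$ near $(f,p)$. The result is a nonzero multiple of
\begin{equation}\label{eq:hyperbola}
 (s-s_0)(t-t_0)-g
\end{equation}
with $s_0,t_0,g$ small. By \eqref{eq:rayleigh}, $g$ has the sign of $C_{\alpha\beta}C_{\beta\alpha}(y)$. Join the corners by the broken line through $(s_0,t_0)$. On this line $a_\alpha a_\beta(s-s_0)(t-t_0)$ is positive except at $(s_0,t_0)$. By (F2) the line contains two zeros of \eqref{eq:hyperbola}, so $a_\alpha a_\beta g>0$. This is the first inequality.

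It follows that each of $C_{\alpha\beta}$ and $C_{\beta\alpha}$ has a constant sign near $(f,p)$. Their initial forms therefore do not change sign near $p$, and by (F4) they do not vanish at $p$.
\end{proof}

\begin{lemma}\label{lem:simple}
If $b$ is a block, $p>0$ and $b(p)=0$, then $\theta b(p)\ne0$.
\end{lemma}

\begin{proof}
Choose the remaining variables so that the other factors of $f$ do not vanish. If $\theta b(p)=0$, then $db(p)=0$ by (F3). Let $t_1\cdots t_r$, $r\ge2$, be a monomial of least degree in the Taylor expansion of $b$ at $p$. Give $t_3,\dots,t_r$ small nonzero values. By the minimality of $r$, we still have $b=0$ and $db=0$ at the new point. The hypotheses of Lemma~\ref{lem:two} hold there for the variables $\alpha,\beta$ belonging to $t_1,t_2$.

The polynomial $\delta_\alpha f\,\delta_\beta f-f\,\delta_\alpha\delta_\beta f$ vanishes at this point. It is not identically zero, since the irreducible polynomial $b$ divides neither $\delta_\alpha b$ nor $\delta_\beta b$. By \eqref{eq:rayleigh} it equals $\ini_\eta C_{\alpha\beta}\ini_\eta C_{\beta\alpha}$, which contradicts Lemma~\ref{lem:two}.
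\end{proof}

Thus a block of degree $k$ has exactly $k$ simple zeros on each curve $px^h$, $x>0$. Its positive zero set consists of $k$ connected hypersurfaces, and the complement consists of $k+1$ connected regions. The hypersurfaces are distinguished from one another by the index, and so are the regions. Consequently, if we prescribe which blocks of $f$ vanish and what index each block has, we obtain a connected set of points $p$. We call it a \emph{piece} of $f$.

A point $(f,p)$ at which exactly $r\ge1$ blocks $b_1,\dots,b_r$ vanish is an $r$-fold \emph{crossing}. Its \emph{level} is $i=\ind_f(p)+1$. Near it, the eigenvalues close to $1$ are $\lambda_i,\dots,\lambda_{i+r-1}$. For each $j$ we choose a variable $\alpha_j$ with $\delta_{\alpha_j}b_j(p)\ne0$ and call it a \emph{pivot}. We abbreviate $\delta_{\alpha_j}$ to $\delta_j$ and $C_{\alpha_j\alpha_k}$ to $C_{jk}$. By changing the pivots, we can move the blocks off zero independently and in either direction. This also gives:
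\begin{itemize}
\item[(F5)] \emph{If the vanishing blocks of a crossing on a subface of $f$ are contained, as subgraphs, in distinct blocks of $f$, then it is a limit of crossings on $f$ at which exactly those blocks vanish, of the same level.} To see this, approach it from the interior of $f$ and correct the pivots.
\end{itemize}

\subsection{Arrangement of the blocks on a line}

Fix $\eta$, let $f=\ini_\eta F$, and put $\nu(\alpha,\beta)=\val_\eta C_{\alpha\beta}-\val_\eta F$. If $\gamma$ is a variable of a block $b$, then
\begin{equation}\label{eq:triangle}
 \nu(\alpha,\gamma)+\nu(\gamma,\beta)\ge\nu(\alpha,\beta),\quad\text{with equality if and only if } b\nmid\ini_\eta C_{\alpha\beta}.
\end{equation}
For $\gamma=\alpha$ this is clear, because $\ini_\eta C_{\alpha\alpha}=\delta_\alpha f$ and $\nu(\alpha,\alpha)=0$. For $\gamma\ne\alpha$, \eqref{eq:jacobi} gives the inequality, with equality exactly when $\ini_\eta C_{\alpha\beta}/f$ depends on $y_\gamma$. If $b$ does not divide the numerator, the quotient has a pole along $b$ and depends on $y_\gamma$. If it does, cancelling $b$ removes $y_\gamma$ from both multiaffine polynomials.

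Take $\beta=\alpha$ in \eqref{eq:triangle}, with $\alpha$ in a block. Since $\delta_\alpha f$ is divisible by all blocks except that of $\alpha$, the number $\nu(\alpha,\gamma)+\nu(\gamma,\alpha)$ is zero if $\alpha$ and $\gamma$ are in the same block and positive otherwise. Hence
\[
 d(b,b')=d_\eta(b,b')=\nu(\alpha,\beta)+\nu(\beta,\alpha),\qquad \alpha\text{ in }b,\quad\beta\text{ in }b',
\]
is a well-defined metric on the blocks. We say that $b''$ is \emph{between} $b$ and $b'$ if $d(b,b'')+d(b'',b')=d(b,b')$.

\begin{lemma}\label{lem:factor}
At a crossing $(f,p)$ of $b_1,\dots,b_r$ and for $j\ne k$, we have $\ini_\eta C_{jk}=U\prod b_l$. Here $U(p)\ne0$, and the product runs over those $l\ne j,k$ for which $b_l$ is not between $b_j$ and $b_k$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:two} applies at every nearby point where only $b_j$ and $b_k$ vanish, with
\[
 a_j=\theta b_j/\delta_jb_j,\qquad a_k=\theta b_k/\delta_kb_k .
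\]
Let $u$ be an irreducible factor of $\ini_\eta C_{jk}$ with $u(p)=0$. By (F4), its real zeros near $p$ are Zariski dense in $u=0$. If $u$ is not proportional to any $b_l$ with $l\ne j,k$, it has a zero near $p$ at which none of these vanishes. Since $u$ is free of the pivots $\alpha_j$ and $\alpha_k$, we can also arrange $b_j=b_k=0$ there. This contradicts Lemma~\ref{lem:two}.

So the factors vanishing at $p$ are among the $b_l$ with $l\ne j,k$, and each occurs at most once. The same holds for $\ini_\eta C_{kj}$. By Lemma~\ref{lem:two}, the product of the two initial forms has the sign of $a_ja_k$ on both sides of $b_l=0$. Thus $b_l$ divides both or neither, and \eqref{eq:triangle} finishes the proof.
\end{proof}

\begin{proposition}\label{prop:line}
The set of blocks of $\ini_\eta F$ with the metric $d_\eta$ is isometric to a subset of $\mathbb R$.
\end{proposition}

\begin{proof}
We first show that one of any three blocks $b_1,b_2,b_3$ is between the other two. Suppose not, and take a crossing $(f,p)$ of these three. Evaluate $F$ at $p\varepsilon^\eta$ with the pivots multiplied by $1+t_j\sgn a_j$, and divide by the coefficient of $t_1t_2t_3$. The result tends to $t_1t_2t_3$ as $\varepsilon\to0$. After a translation of $t$ by $o(1)$ it becomes
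\[
 \Phi=t_1t_2t_3-g_1t_1-g_2t_2-g_3t_3+g_0 .
\]
We have
\[
 \partial_1\Phi\,\partial_2\Phi-\Phi\,\partial_1\partial_2\Phi=g_3t_3^2-g_0t_3+g_1g_2 .
\]
By \eqref{eq:rayleigh}, this is a product of two real polynomials of degree at most one in $t_3$, so $g_0^2\ge4g_1g_2g_3$. By Lemmas~\ref{lem:two} and~\ref{lem:factor}, after division by $\varepsilon^{d(b_1,b_2)}$ it tends to a positive multiple of $t_3^2$. Hence $g_3\sim c\,\varepsilon^{d(b_1,b_2)}$ with $c>0$, and similarly for $g_1$ and $g_2$.

All three triangle inequalities are strict, so $r_j=\sqrt{g_1g_2g_3}/g_j$ tends to $0$. In the variables $X_j=t_j/r_j$, $\Phi$ is a positive multiple of
\[
 X_1X_2X_3-X_1-X_2-X_3+g,\qquad |g|\ge2 .
\]
Put $\mathbf 1=(1,1,1)$ and follow the three segments from $t=-\frac12\mathbf 1$ to $X=-\mathbf 1$, then to $X=\mathbf 1$, and then to $t=\frac12\mathbf 1$. At $X=\pm(\mathbf 1+u)$ the last polynomial equals
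\[
 g\mp2\pm(u_1u_2+u_1u_3+u_2u_3+u_1u_2u_3).
\]
So along the path it increases strictly to $g+2$, decreases strictly to $g-2$, and increases strictly again. Since $|g|\ge2$, it has at most two zeros on the path. The indices at the ends differ by three, which contradicts (F2).

Next let $b_1,\dots,b_4$ be distinct, with $b_2$ and $b_4$ both between $b_1$ and $b_3$. At a crossing of these four, Lemma~\ref{lem:factor} gives $\ini_\eta C_{13}/f=U/(b_1b_2b_3b_4)$ with $U$ regular and nonzero at $p$. By \eqref{eq:jacobi},
\[
 \frac{\ini_\eta C_{12}\,\ini_\eta C_{23}}{f^2}=\frac{U\delta_2b_2-b_2\delta_2U}{b_1b_2^2b_3b_4}.
\]
The numerator on the right is nonzero at $p$. Therefore $b_4$ does not divide both initial forms on the left, and $b_4$ is between $b_1$ and $b_2$ or between $b_2$ and $b_3$. In either case $d(b_2,b_4)=|d(b_1,b_2)-d(b_1,b_4)|$.

Finally choose $b_1$ and $b_3$ at maximal distance. By the first step all other blocks are between them. By the second, $b\mapsto d(b_1,b)$ is an isometry.
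\end{proof}

\subsection{Example}

For the pencil \eqref{eq:ex}, put $b_j=y_j-y_{j+3}$. Then $F=b_1b_2b_3-y_7y_9b_3-y_8y_{10}b_1$. If $\eta_1=\dots=\eta_6=0$ and $\eta_7,\dots,\eta_{10}>0$, the face is $b_1b_2b_3$, and
\[
 d(b_1,b_2)=\eta_7+\eta_9,\qquad d(b_2,b_3)=\eta_8+\eta_{10},\qquad d(b_1,b_3)=\eta_7+\eta_8+\eta_9+\eta_{10}.
\]
Here the line is the diagonal of the matrix, and one direction can be chosen for all $\eta$ at once. For a general pattern this requires a proof.

\section{Orientation of the blocks by eigenvectors}\label{sec:orient}

\subsection{Signs of eigenvectors at a crossing}

The eigenvalues are simple and the orthant is contractible, so we can choose a real eigenvector $\psi^j(w)$ for $\lambda_j(w)$ that depends continuously on $w>0$. The use of such a global choice of signs goes back to the theory of level crossings~\cite{LH}. Write $\psi^j_\alpha=v_\alpha^{\mathrm T}\psi^j$. At $y=w\lambda_j^h$, each column of $(C_{\alpha\beta})$ is proportional to $(y_\alpha\psi_\alpha^j)_\alpha$.

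Consider a double crossing of level $i$, with blocks $b,b'$ and pivots $\alpha,\beta$. By Lemma~\ref{lem:two}, neither $\psi_\alpha^i$ nor $\psi_\alpha^{i+1}$ vanishes near it. Hence
\[
 \sigma(b,b')=\sgn\bigl(\psi_\alpha^i\psi_\alpha^{i+1}\bigr)
\]
is constant there. We claim that
\begin{equation}\label{eq:anti}
 \sigma(b',b)=-\sigma(b,b').
\end{equation}
For $j=i,i+1$, the ratio $\psi^j_\beta/\psi^j_\alpha$ has the sign of $C_{\beta\alpha}/\delta_\alpha F$ at $w\lambda_j^h$. The numerator has the same sign for both $j$. The denominator is nonzero by \eqref{eq:rayleigh}, so its sign depends only on $j$. It has opposite signs at the two zeros of \eqref{eq:hyperbola} on the broken line, and $\lambda_i=1$ at one of these while $\lambda_{i+1}=1$ at the other. This proves \eqref{eq:anti}.

Since $\alpha$ and $\beta$ can be changed separately, \eqref{eq:anti} also shows that $\sigma$ is independent of the pivots. Moreover, $\sigma$ is locally constant on the set of double crossings in $\Pi$, even when the face changes. Indeed, $\delta_\alpha\delta_\beta F/\sum y^M$ extends continuously to $\Pi$, so $\alpha$ and $\beta$ remain pivots of the two vanishing blocks at nearby double crossings.

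\begin{lemma}\label{lem:local}
Let $b_1,\dots,b_r$ be the vanishing blocks at a crossing on $f=\ini_\eta F$, numbered along the line of Proposition~\ref{prop:line}. At the nearby double crossings on $f$ of a given level $i$, all the signs $\sigma(b_j,b_k)$ with $j<k$ are equal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:factor}, $\ini_\eta C_{1r}(p)\ne0$. So $\psi^i_{\alpha_1}\psi^{i+1}_{\alpha_1}$ has a constant sign on the connected set of points $p'\varepsilon^\eta$ with $p'$ close to $p$ and $\varepsilon$ small. Hence all the signs $\sigma(b_1,b_k)$ at level $i$ are equal. In the same way, all the signs $\sigma(b_j,b_r)$ at level $i$ are equal.

Given a double crossing of $b_j$ and $b_k$ with $1<j<k$, move $b_1$ back to zero. We reach a triple crossing whose last block is $b_k$. Near it there is a double crossing of $b_1$ and $b_k$ of level $i$. The preceding paragraph, applied to this triple crossing, gives $\sigma(b_j,b_k)=\sigma(b_1,b_k)$.
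\end{proof}

At a triple crossing of level $i$, take two of the vanishing blocks, $b$ and $b'$. Moving the third off zero in the two directions gives double crossings of levels $i$ and $i+1$. Let $\kappa$ be the product of the two values of $\sigma(b,b')$. By Lemma~\ref{lem:local} and \eqref{eq:anti}, it does not depend on the choice of $b$ and $b'$. It is locally constant on the set of triple crossings in $\Pi$, because the two double crossings can be obtained by multiplying the third pivot by the fixed numbers $1\pm\frac12$.

\subsection{Compatibility between the levels}

Call a face \emph{linear} if all its blocks have degree one. On a linear face, a point at which all blocks vanish lies in the closure of every piece. By Lemma~\ref{lem:local}, all triple crossings of level $i$ on the face therefore have the same $\kappa$. Each block contains at most one block of a given subface, so by (F5) the triple crossings of level $i$ on the subfaces have this value too.

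Let $M$ and $M'$ be matchings of heights $i-1$ and $i+2$. By (F1), the face $M\cup M'$ is linear, and at least three of its cycles raise the height of $M$. These three cycles give a triple crossing of level $i$ on a subface. We denote its value of $\kappa$ by $\kappa(M\cup M')$.

\begin{lemma}\label{lem:kappa}
The sign $\kappa(M\cup M')$ depends only on $i$.
\end{lemma}

\begin{proof}
Otherwise there are matchings $M_1,M_2,M_3$ with
\[
 h(M_1)=h(M_2),\qquad\{h(M_1),h(M_3)\}=\{i-1,i+2\},\qquad\kappa(M_1\cup M_3)\ne\kappa(M_2\cup M_3).
\]
Choose them so that $H=M_1\cup M_2\cup M_3$ is minimal. The face $H$ is not linear. Let $H'$ be the union of its components that have a vertex of degree three. The other components are edges and cycles. Hence the largest and the smallest height of a matching of $H'$ differ by at least two.

Consider a path in $H'$ whose ends have degree three and whose inner vertices have degree two. Its edges belong alternately to one of $M_1,M_2,M_3$ and to the other two, and it begins and ends with the former kind. Replace each such path by one edge. This preserves the matching polytope, on which we keep the same affine height function. So we may regard $H'$ as a cubic bipartite multigraph whose edges are partitioned by $M_1,M_2,M_3$. It is not the graph with two vertices and three parallel edges, because the heights of the three matchings of that graph differ by at most one by (F1). Its polytope therefore has dimension at least three.

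Let $M$ be a matching of $H$ with $h(M)=h(M_1)$. Then $\kappa(M\cup M_3)$ differs from one of the two given values. By minimality, $M\cup M_1\cup M_3=H$ or $M\cup M_2\cup M_3=H$. Thus $M$ coincides on $H'$ with $M_2$ or with $M_1$.

Let $k_1$ and $k_2$ be the heights of $M_1$ and $M_2$ on $H'$, and let $k$ be an integer in the closed interval between them. By (F1) applied to the other components, each matching of $H'$ of height $k$ extends to such an $M$. So there are at most two of them. By (F1) again, all vertices of the section of the polytope of $H'$ at height $k$ are matchings. This section has dimension at most one, and hence $k$ is the smallest or the largest height. It follows that $k_1=k_2$, and that $M_1$ and $M_2$ are the only matchings of $H'$ of this extreme height.

They therefore form an edge of the polytope. In other words, $M_1\cup M_2$ is a Hamilton cycle of $H'$, and the edges of $M_3$ are its chords. The affine function $h-k_1$ vanishes where all chord coordinates vanish, so it is a linear combination of these coordinates. Each chord extends along the Hamilton cycle to a matching that differs from $M_1$ by one cycle. By (F1) its height differs from the extreme value $k_1$ by exactly one. Consequently $|h-k_1|$ counts the chords in a matching.

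By (F1), each cycle of $M_1\cup M_3$ in $H'$ now contains exactly one chord. Thus every chord is parallel to an edge of $M_1$, and likewise to an edge of $M_2$. This forces $H'$ to be the graph with three parallel edges, which was excluded.
\end{proof}

Reversing the sign of $\psi^{i+2}$ reverses $\kappa$ at level $i$ and does not affect the lower levels. We may therefore choose the signs of the eigenvectors successively so that $\kappa(M\cup M')=1$ at all levels. We fix this choice.

\begin{proposition}\label{prop:orient}
For distinct blocks $b,b'$ of a face $f$, the sign $\sigma(b,b')$ is the same at all their double crossings on $f$. Write $b<b'$ if it is $+1$. For every $\eta$ with $\ini_\eta F=f$, this order is one of the two directions of the line in Proposition~\ref{prop:line}. If blocks $c$ and $c'$ of a subface of $f$ are contained in $b$ and $b'$, respectively, and $b<b'$, then $c<c'$.
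\end{proposition}

\begin{proof}
The sign is constant on each piece. It suffices to compare two pieces whose indices differ in a single block, and there by one.

If this is a third block, choose in the polytopes of that block, of $b$ and of $b'$ edges that join the appropriate consecutive heights. If it is $b$, with indices $k$ and $k+1$, choose such an edge for $b'$, and choose in $b$ a matching of height $k$ with two disjoint alternating cycles that each raise the height. These exist by (F1), on comparison with a matching of height $k+2$. The case of $b'$ is the same. In every remaining factor choose one matching whose height is the prescribed index.

We obtain a three-dimensional cube $M\cup M'$ with $h(M')=h(M)+3$. By (F5), the double crossings on two opposite squares of this cube are limits of points of the two given pieces. They are also limits of the double crossings on the two sides of the triple crossing of the cube. Since $\kappa(M\cup M')=1$, the two signs agree.

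The second assertion follows from Lemma~\ref{lem:local} at a point where all blocks of $f$ vanish. The third follows from (F5) and the local constancy of $\sigma$.
\end{proof}

\section{Isospectral transformation from sign pattern matrix pencil to tridiagonal matrix}\label{sec:transf}

\subsection{Construction of a linear functional}

For a tridiagonal matrix $K$, the spectral weights at the first coordinate are, up to normalization, the values of $\delta_\alpha F/\theta F$ at the eigenvalues, where $\alpha$ is in the first diagonal entry. In general the first block changes from one limit to another. We glue the corresponding functions $\delta_\alpha F$ on a toric compactification. The standard facts on toric varieties used below can be found in~\cite{CLS}.

Choose a smooth projective fan in $\mathbb R^E$ that refines the normal fans of the Newton polytopes of $F$ and of all $C_{\alpha\beta}$. The orders $\val_\eta$ of these polynomials are linear on each cone. Let $X$ be the toric variety of the fan. The primitive generators $\rho$ of the rays of a maximal cone give coordinates $z_\rho$ on $X$ by $y_\alpha=\prod_\rho z_\rho^{\rho_\alpha}$. Each of our polynomials $g$ takes the form
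\[
 g=\tilde g(z)\prod_\rho z_\rho^{\val_\rho g},\qquad \tilde g\text{ a polynomial},\quad\tilde g(0)\ne0 .
\]
The nonnegative part $X_+$ of $X$ is compact. Each of its points is a limit $\xi=\lim_{\varepsilon\to0}p\varepsilon^\eta$ with $p>0$, and $\tilde g(\xi)$ is a positive multiple of $\ini_\eta g(p)$. Let $Y$ be the irreducible hypersurface $\tilde F=0$, and put $Y_+=Y\cap X_+$. Then $\xi\in Y_+$ exactly when $(\ini_\eta F,p)$ is a crossing. Every point of $Y_+$ is a limit of positive zeros of $F$.

The variety $Y$ contains no fixed point of the torus, and hence no orbit. Its prime divisors outside the torus therefore correspond to pairs $(\rho,c)$, where $\rho$ generates a ray and $c$ is an irreducible factor of $\ini_\rho F$ other than a monomial. We denote them by $D_{\rho,c}$. Since $\ini_\rho F$ is squarefree, $Y$ is smooth at the general point of $D_{\rho,c}$, and $z_\rho$ vanishes there to order one.

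Moreover, $Y$ is normal. (Stronger results on multiaffine hypersurfaces in affine space are given in~\cite{BMW}.) By Serre's criterion, it remains to exclude an irreducible set $Z\subset\mathbb C^E$ of codimension two on which $F$ and $dF$ vanish. Write $F=y_\alpha u+v$, with $u$ and $v$ coprime and free of $y_\alpha$. Then $Z$ is a component of $u=v=0$, so it is invariant under translations of $y_\alpha$. This cannot hold for all $\alpha$.

For a block $c$ of $\ini_\rho F$, let $\ell_\rho(c)$ be its distance $d_\rho$ from the first block in the order of Proposition~\ref{prop:orient}. This is a nonnegative integer. Define the divisor
\[
 D=\sum_\rho\ \sum_{c\text{ a block of }\ini_\rho F}\ell_\rho(c)\,D_{\rho,c}.
\]
For general $\eta$, write $\eta=\sum\eta_\rho\rho$ with $\eta_\rho>0$, where $\rho$ runs over the rays of the smallest cone containing $\eta$. A block $b$ of $\ini_\eta F$ is contained in a block $b^\rho$ of $\ini_\rho F$ for each such $\rho$. Put $\ell_\eta(b)=\sum\eta_\rho\ell_\rho(b^\rho)$. If $b<b'$, then $b^\rho\le b'^\rho$ for all these $\rho$ by Proposition~\ref{prop:orient}. The linearity of the orders on the cone gives
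\begin{equation}\label{eq:ell}
 \ell_\eta(b')-\ell_\eta(b)=d_\eta(b,b'),\qquad b<b' .
\end{equation}

\begin{lemma}\label{lem:cartier}
Let $\xi=\lim p\varepsilon^\eta\in Y_+$, and let $b_1<\dots<b_r$ be the blocks vanishing at $p$. Then
\begin{equation}\label{eq:gxi}
 g_\xi=\pm\,\delta_1F\prod_{\rho:\ \eta_\rho>0}z_\rho^{\,\ell_\rho(b_1^\rho)-\val_\rho F}
\end{equation}
is a local equation of $D$ on $Y$ at $\xi$. The sign can be chosen so that $g_\xi/\theta F>0$ at all positive zeros of $F$ near $\xi$.
\end{lemma}

\begin{proof}
On $Y$ we have $\delta_1F\,\delta_rF=C_{1r}C_{r1}$. By Lemma~\ref{lem:factor}, or directly if $r=1$, the right side is a monomial times a unit at $\xi$. So $\delta_1F$ vanishes on no divisor of $Y$ that passes through $\xi$ and meets the torus.

A divisor $D_{\rho,c}$ passes through $\xi$ only if $\eta_\rho>0$ and $c=b_j^\rho$ for some $j$. Take a variable $\beta$ of $c$. On $Y$ we have $\delta_1F=C_{\alpha_1\beta}C_{\beta\alpha_1}/C_{\beta\beta}$. Apart from monomial factors, the three polynomials on the right are free of $y_\beta$, so $c$ divides none of their initial forms for $\rho$. The order of $\delta_1F$ along $D_{\rho,c}$ is therefore $\val_\rho F+d_\rho(b_1^\rho,c)$. Since $b_1^\rho\le c$, the order of $g_\xi$ is $\ell_\rho(c)$. This proves the first assertion.

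The positive zeros of $F$ near $\xi$ are of the form $w\lambda_j(w)^h$, where $w$ runs over a connected set of positive points near $\xi$, and $j$ takes $r$ consecutive values. For each $j$, the function $\delta_1F/\theta F$ is nonzero at these points and so has a constant sign. To find it, take $w=p'\varepsilon^\eta$ with $b_1(p')=0$, and move the other blocks off zero so that the level is $j$. The function then tends to $\delta_1b_1/\theta b_1$ at $p'$, whose sign does not depend on $j$.
\end{proof}

Take a lattice polytope whose normal fan is the chosen fan, and let $s=\sum y^a$ be the sum over its lattice points. Then $\tilde s>0$ on $X_+$. The complement of $\tilde s=0$ in $Y$ is an affine variety over $\mathbb Q$ containing $Y_+$, and its coordinate ring is generated by the functions $y^a/s$. Let $g_1,g_2,\dots$ be a finite set of generators, defined over $\mathbb Q$, of the ideal of functions whose divisor on this affine variety is at least $D$. By normality and Lemma~\ref{lem:cartier}, this ideal is generated by $g_\xi$ locally at $\xi$. So the functions $g_k/g_\xi$ are regular at $\xi$, and not all of them vanish there.

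For $\xi'\in Y_+$ close to $\xi$, the quotient $g_\xi/g_{\xi'}$ is a unit at $\xi'$, and it is positive by our choice of signs. Hence the sets
\[
 \{\xi\in Y_+:\ \pm(g_k/g_\xi)(\xi)>0\}
\]
form an open cover of $Y_+$. A partition of unity gives continuous real functions $\chi_k$ on $Y_+$ such that $\sum\chi_kg_k/g_\xi$ is positive at $\xi$, for every $\xi$. By compactness, this survives a uniformly small change of the $\chi_k$. By the Weierstrass theorem we may take them to be polynomials in the $y^a/s$ with rational coefficients. Clearing denominators, we obtain a Laurent polynomial $Q$ over $\mathbb Q$ and an integer $L\ge0$ such that
\begin{equation}\label{eq:Q}
 Q/(s^Lg_\xi)\text{ is regular on $Y$ and positive at }\xi,\qquad\text{for every }\xi\in Y_+ .
\end{equation}

We now define the weights and the linear functional
\[
 \omega_j(w)=\frac{Q}{\theta F}\bigl(w\lambda_j^h\bigr),\qquad \mathcal L[\pi(x)]=\sum_j\omega_j\,\pi(\lambda_j).
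\]
All weights are positive, by \eqref{eq:Q} and Lemma~\ref{lem:cartier}.

\subsection{Hankel determinants and the tridiagonal matrix}\label{sec:hankel}

The moment $\mu_k=\mathcal L[x^k]$ is the sum of the residues of $x^{k-1}Q(wx^h)/F(wx^h)$ at the $\lambda_j$. It can be computed from the residues at $0$ and $\infty$. So it is a Laurent polynomial in $w$ over $\mathbb Q$, divided by powers of the lowest and the highest coefficient of $F(wx^h)$. By \eqref{eq:F}, each of these two polynomials has coefficients of one sign. The Hankel determinants have the same form. For $0\le n\le N$ they are given by
\begin{equation}\label{eq:heine}
 \tau_n^{(k)}=\det(\mu_{k+i+j})_{i,j=0}^{n-1}=\sum_{|S|=n}\Delta(\lambda_S)^2\prod_{j\in S}\omega_j\lambda_j^k>0,
\end{equation}
where $\Delta(\lambda_S)$ is the Vandermonde product of the $\lambda_j$ with $j\in S$. Below, $a\asymp b$ means that $a/b$ stays between two positive constants as $\varepsilon\to0$.

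\begin{proposition}\label{prop:order}
For every $\zeta\in\mathbb R^E$, the order in $\varepsilon$ of $\tau_n^{(k)}(\bar w\varepsilon^\zeta)$ does not depend on $\bar w>0$.
\end{proposition}

\begin{proof}
Each positive eigenvalue at $w=\bar w\varepsilon^\zeta$ behaves like $x_*\varepsilon^m$. For given $m$, put $\eta=\zeta+mh$ and $f=\ini_\eta F$. The coefficients $x_*$ are the nonzero zeros of $f(\bar wx^h)$, with multiplicities. We call the eigenvalues with the same $m$ and $x_*$ a cluster. The division into clusters depends on $\bar w$, and we must show that this does not affect the order.

Fix a cluster. It corresponds to the crossing $(f,p)$ with $p=\bar wx_*^h$. Let $b_1<\dots<b_r$ be the vanishing blocks. By Lemma~\ref{lem:simple} the cluster has $r$ members, which we write as $x_*\varepsilon^mx_j$ with $x_j\to1$. Put $y(x)=px^h\varepsilon^\eta$. By \eqref{eq:gxi} and \eqref{eq:Q}, their weights satisfy
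\begin{equation}\label{eq:weights}
 \omega_j\asymp\varepsilon^{\ell'_\eta(b_1)}|\omega_j'|,\qquad \omega_j'=\frac{C_{11}}{\theta F}\bigl(y(x_j)\bigr),
\end{equation}
where $\ell'_\eta(b)=\ell_\eta(b)+L\val_\eta s-\val_\eta F$. The $\omega'_j$ all have the same sign.

For $1\le a,a'\le r$, integrate over a small fixed circle around $x=1$ to define
\[
 P_{aa'}=\frac1{2\pi\mathrm i}\oint\frac{C_{aa'}}{F}\bigl(y(x)\bigr)\frac{dx}{x}=\sum_j\frac{C_{aa'}}{\theta F}\bigl(y(x_j)\bigr).
\]
The integral shows that $P_{aa}\to(\delta_ab_a/\theta b_a)(p)\ne0$ and that $P_{aa'}=O(\varepsilon^{\nu(\alpha_a,\alpha_{a'})})$. By \eqref{eq:triangle}, the sum of $\nu$ around any cycle through two or more blocks is positive. Therefore
\begin{equation}\label{eq:gram}
 \bigl|\det(P_{aa'})_{a,a'=1}^{l}\bigr|\asymp1,\qquad 1\le l\le r .
\end{equation}

On the other hand, $(C_{\alpha\beta})$ has rank one at $y(x_j)$, so
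\[
 P_{aa'}=\sum_j\omega_j'\,\frac{C_{ar}}{C_{1r}}\bigl(y(x_j)\bigr)\,\frac{C_{ra'}}{C_{r1}}\bigl(y(x_j)\bigr).
\]
The initial forms of $C_{ar}$ and $C_{ra}$ are $b_1\cdots b_{a-1}$ times polynomials that are nonzero at $p$. This follows from Lemma~\ref{lem:factor} for $a<r$, and from $\ini_\eta C_{rr}=\delta_rf$ for $a=r$. Hence the functions
\[
 \phi_a(x)=\varepsilon^{\nu(\alpha_1,\alpha_r)-\nu(\alpha_a,\alpha_r)}\frac{C_{ar}}{C_{1r}}\bigl(y(x)\bigr)
\]
converge uniformly on a complex neighbourhood of $1$, and the limit of $\phi_a$ has a zero of exact order $a-1$ at $1$. Take a set $S$ of $l$ members of the cluster. Passing to divided differences, we see that $\det(\phi_a(x_j))_{a\le l,\,j\in S}/\Delta(x_S)$ tends to the determinant of a nonsingular triangular matrix of Taylor coefficients. This limit does not depend on $S$. The same holds for the quotients $C_{ra}/C_{r1}$.

The two normalizing exponents for a given $a$ add up to $d(b_1,b_r)-d(b_a,b_r)=d(b_1,b_a)$. The Cauchy--Binet formula and \eqref{eq:gram} thus give
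\[
 \sum_{|S|=l}\Delta(x_S)^2\prod_{j\in S}|\omega_j'|\asymp\varepsilon^{d(b_1,b_1)+\dots+d(b_1,b_l)} .
\]
With \eqref{eq:ell} and \eqref{eq:weights} this becomes
\begin{equation}\label{eq:cluster}
 \sum_{|S|=l}\Delta(x_S)^2\prod_{j\in S}\omega_j\asymp\varepsilon^{\ell'_\eta(b_1)+\dots+\ell'_\eta(b_l)} .
\end{equation}
By \eqref{eq:ell}, the exponent is the least sum of $\ell'_\eta$ over $l$ of the blocks $b_1,\dots,b_r$.

Now list all pairs $(m,b)$, where $b$ is a block of $\ini_{\zeta+mh}F$, repeating each pair as often as the degree of $b$. This list has $N$ members and does not depend on $\bar w$. The clusters divide it into parts. Two eigenvalues from different clusters, with exponents $m$ and $m'$, have a difference of order $\min(m,m')$. All terms in \eqref{eq:heine} are positive. Grouping them by the number of members of $S$ in each cluster and using \eqref{eq:cluster}, we find that the order of $\tau_n^{(k)}$ is
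\[
 \min\Bigl\{\sum_{a=1}^n\bigl(\ell'_{\zeta+m_ah}(c_a)+km_a\bigr)+2\sum_{a<a'}\min(m_a,m_{a'})\Bigr\},
\]
where $(m_1,c_1),\dots,(m_n,c_n)$ runs over the $n$-member sublists. This expression does not involve $\bar w$.
\end{proof}

We need the following form of Handelman's theorem~\cite{Handelman}.
\begin{quote}
Let $g$ be a real Laurent polynomial with support $\mathcal A$. If $\ini_\zeta g$ is positive on the positive orthant for every $\zeta$, then $g\cdot(\sum_{a\in\mathcal A}w^a)^l$ has nonnegative coefficients for some $l$.
\end{quote}
We recall how it follows from P\'olya's theorem~\cite[Section 2.24]{HLP}. The closure of the set of points $(w^a/\sum w^{a'})_{a\in\mathcal A}$ is cut out in the standard simplex by finitely many homogeneous binomials. The hypothesis says that the linear form with the coefficients of $g$ is positive on this closure. Add a large multiple of the sum of the squares of the binomials, and homogenize with the sum of the coordinates. The resulting form is positive on the whole simplex. By P\'olya's theorem, its product with a power of the sum of the coordinates has positive coefficients. Substituting $w^a$ for the coordinates removes the binomials and gives the assertion.

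\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to derive (ii) from (i). Write $\tau_n^{(k)}=g/g'$, where $g$ is a Laurent polynomial over $\mathbb Q$ and $g'$ has nonnegative integer coefficients. By \eqref{eq:heine}, $g$ is positive on the orthant. By Proposition~\ref{prop:order}, the order of $g(\bar w\varepsilon^\zeta)$ is independent of $\bar w$, and so it always equals $\val_\zeta g$. Hence $\ini_\zeta g(\bar w)>0$ for all $\zeta$ and all $\bar w>0$. By Handelman's theorem, $\tau_n^{(k)}$ is subtraction-free. The same is then true of
\[
 q_n=\frac{\tau_n^{(0)}\tau_{n+1}^{(1)}}{\tau_n^{(1)}\tau_{n+1}^{(0)}}\quad(0\le n\le N-1),\qquad
 e_n=\frac{\tau_n^{(1)}\tau_{n+2}^{(0)}}{\tau_{n+1}^{(0)}\tau_{n+1}^{(1)}}\quad(0\le n\le N-2).
\]
With these entries, $T$ in \eqref{eq:T} is the matrix of the three-term recurrence of the monic orthogonal polynomials of $\mathcal L$; see~\cite{Chihara} or \cite[Section 2.2]{KMT}. Since $\mathcal L$ is a positive measure on the $N$ points $\lambda_j$, the characteristic polynomial of $T$ is $\prod_j(x-\lambda_j)$.
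\end{proof}

\subsection{Examples}

\paragraph{Testing the condition.}
Condition (i) holds if and only if
\begin{itemize}
\item all terms of $\det(A(w)+xB(w))$ have the same sign;
\item there are $N$ distinct positive eigenvalues for one value of $w>0$;
\item there are no nonzero vectors $u,v$ with entries in $\{0,\pm1\}$ for which the linear equations
\[
 K(w)v=0,\qquad u^{\mathrm T}K(w)=0,\qquad u^{\mathrm T}B(w)v=0
\]
have a solution $w>0$.
\end{itemize}
Indeed, a multiple positive eigenvalue can be moved to $1$ by rescaling $B$. The eigenvalue $1$ is multiple exactly when the three equations hold for some nonzero real $u$ and $v$, and positive row and column scalings turn these into vectors of signs. So the third condition excludes multiple positive eigenvalues. The first prevents eigenvalues from reaching $0$ or $\infty$. The set of $w$ with $N$ distinct positive eigenvalues is then open and closed in the orthant, and it is nonempty by the second condition. The necessity of the first condition is \eqref{eq:F}. Thus, apart from two direct checks, the existence of a subtraction-free transformation is decided by finitely many linear programs.

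\paragraph{Tridiagonal--tridiagonal pencils.}
Let $A=LR$ and $B=L'R'$, where $L,L'$ are lower bidiagonal and $R,R'$ are upper bidiagonal. Suppose that the diagonal entries are positive, that the off-diagonal entries $l_j,r_j,l_j',r_j'$ are nonzero with prescribed signs, and that all absolute values are independent. Then the transformation in Theorem~\ref{thm:main} exists if and only if, for each $j$, the four numbers
\[
 l_j,\quad r_j,\quad -l_j',\quad -r_j'
\]
have a common sign.

For necessity, set the diagonal entries equal to $1$ and let all other off-diagonal entries tend to $0$. The determinant acquires the factor $x^2-\bigl(2+(l_j-l_j')(r_j-r_j')\bigr)x+1$. Its zeros are positive only if $(l_j-l_j')(r_j-r_j')\ge0$, and this must hold for all absolute values. For sufficiency, conjugation by a diagonal matrix of signs makes $B^{-1}A$ oscillatory, so (i) holds~\cite{GK}. This answers the existence question raised in~\cite{KMT} for pencils factored in this way and the target \eqref{eq:T}. The admissible signs are those to which the methods of~\cite{Koev1,Koev2} apply.

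\paragraph{A matrix with dependent entries.}
Theorem~\ref{thm:main} is not a statement about arbitrary polynomials with simple positive zeros. Consider the Hermitian matrix
\[
 \begin{pmatrix}w_1+w_3+w_4+w_5&w_3-w_4+\mathrm iw_5\\ w_3-w_4-\mathrm iw_5&w_2+w_3+w_4+w_5\end{pmatrix}.
\]
Its trace and determinant have nonnegative coefficients, and its eigenvalues are positive and distinct for all $w>0$. Suppose that subtraction-free functions $q_0,q_1,e_0$ gave the same eigenvalues. Comparing discriminants, we would have
\[
 (q_0-q_1)^2+2e_0(q_0+q_1)+e_0^2=(w_1-w_2)^2+4(w_3-w_4)^2+4w_5^2 .
\]
The three functions are bounded by the trace. As $w_5\to0$, each therefore tends either to $0$ identically or to a subtraction-free function of $w_1,\dots,w_4$. At $w_1=w_2$ and $w_3=w_4$ the limit of $e_0$ vanishes, so it vanishes identically. Then $(w_1-w_2)^2+4(w_3-w_4)^2$ is the square of a rational function, which is false.

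\section{Conclusion}

We have shown that a sign pattern pencil with independent entries, or a pencil of products of such matrices, can be transformed into the tridiagonal form \eqref{eq:T} without subtraction exactly when it is always regular and always has $N$ distinct positive eigenvalues. For these pencils, the existence of a subtraction-free transformation can thus be read off from the spectrum, before any integrable system or factorization is known.

Two questions remain open. First, our proof uses approximation and P\'olya's theorem, and it gives no bound on the length of the formulas. The algorithms of~\cite{KMT,Koev1} need only polynomially many operations, and we do not know whether this can be achieved for every pattern satisfying (i). Second, we do not know whether the theorem holds when each parameter multiplies an arbitrary real matrix of rank one. Lemma~\ref{lem:kappa} and Proposition~\ref{prop:orient} depend on perfect matchings, and the last example shows that the statement fails for complex matrices of rank one.

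\end{document}
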